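\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\LARGE A short proof of the oracle inequalities\\[2mm] for the censored Lasso}\\[8mm]
\textit{Penalised least absolute deviations without peeling}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
M\"uller and van de Geer bounded the excess risk and the $\ell_1$-error of the penalised Powell estimator in a high-dimensional censored linear model. The loss is not convex, and their proof combines contraction, Massart's concentration inequality and peeling. We prove their theorem, with the same tuning parameter and the same numerical constants, from the inequalities of Hoeffding and Markov. The idea is to leave part of the penalty inside the supremum of the empirical process. A separate short argument, also without peeling, shows that the theorem remains true in low dimensions and for a zero regression vector.
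\end{abstract}

\section{Introduction}

A response is left-censored if values below a known level are recorded as that level. Powell \cite{Powell} fitted linear models to such data by least absolute deviations and proved consistency in fixed dimension. M\"uller and van de Geer \cite{MvdG} added the Lasso penalty \cite{Tib} and obtained non-asymptotic bounds when the number $p$ of covariates is much larger than the sample size $n$. Their estimator is a starting point for the confidence intervals of Bradic and Guo \cite{BG}.

For a convex loss it is enough to control the empirical process on one $\ell_1$-ball \cite{vdG08}. Powell's loss is not convex, so all radii matter. The established remedy is to prove a concentration inequality on each ball and combine the balls by peeling; see \cite{SBG} and \cite[Remarks 2.2 and 2.3]{vdG12}. This is the route of \cite{MvdG}, the only proof of their theorem known to us. Beyhum and Portier \cite{BP} derive asymptotic rates for other nonconvex losses from the same type of uniform bound. Chi \cite{Chi} bounds difference quotients of the loss directly, but needs a Lipschitz derivative, which Powell's loss lacks.

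The proof below never fixes a radius. We subtract a quarter of the penalty from the empirical process and take one supremum over the whole parameter set. An elementary comparison replaces the loss by a random linear function. Outside an event of very small probability the penalty dominates this linear function, and the supremum is exactly zero. The expected supremum is therefore $O(p^{-3})$, and Markov's inequality suffices.

The ingredients have precedents. The comparison merges the usual proofs of symmetrisation and contraction \cite{LT}; that contraction tolerates an additive term is known from Meir and Zhang \cite{MZ}. Negative terms inside Rademacher suprema are used by Liang, Rakhlin and Sridharan \cite{LRS} for the square loss, and by Foster, Rakhlin and Sridharan \cite{FRS} in online learning. Our integral formula for the loss is a censored form of Knight's identity \cite{Knight}. The last, deterministic step is the standard Lasso argument \cite{BvdG}, as in \cite{MvdG}. Our contribution is to combine these so that concentration and peeling are no longer needed.

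Section \ref{sec:model} gives the model and Section \ref{sec:results} the theorem. Section \ref{sec:proofs} contains the proof in the setting of \cite{MvdG}. Section \ref{sec:beyond} goes beyond that setting.

\section{Model description and notation}\label{sec:model}

Let $z_i=(x_i,c_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $z=(x,c,\varepsilon)$. Here $x\in\R^p$ is a row vector, and the error $\varepsilon$ is independent of $(x,c)$ with distribution function $\nu_0$. One observes $x_i$, $c_i$ and
\[
y_i=c_i\vee(x_i\beta^0+\varepsilon_i).
\]
For a bounded set $\mathcal B$ containing $\beta^0$, the estimator is any
\[
\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathcal B}
\Big\{\frac1n\sum_{i=1}^n|y_i-(c_i\vee x_i\beta)|+\lambda\|\beta\|_1\Big\}.
\]
The independence of $\varepsilon$ and the inclusion $\beta^0\in\mathcal B$ are implicit in \cite{MvdG}. They are used there in the conditional law of $y$ and in the comparison of $\hat\beta$ with $\beta^0$.

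\subsection*{Notation}

Put $f_\beta=c\vee x\beta$. Then $f_0=f_{\beta^0}$ is the conditional median of $y$ when $\varepsilon$ has median zero. We write $P$ for expectation over $z$, $P_n$ for the sample mean, and $\|f\|^2=Pf^2$. With $H=\mathcal B-\beta^0$, the loss increment and the excess risk are
\[
g_h(z)=|y-f_{\beta^0+h}|-|y-f_0|,\qquad \mathcal E(f_{\beta^0+h})=Pg_h .
\]
The support of $\beta^0$ is $S$, its size is $s$, and $h_S$ is the restriction of $h$ to $S$. The signs $\sigma,\sigma_1,\dots,\sigma_n$ are uniform on $\{-1,1\}$ and independent of each other and of the $z$'s. All suprema over $h$ are of continuous functions of $h$, so they are measurable.

\subsection*{Model assumptions}

These are the seven conditions of \cite{MvdG}. Let $\mathcal C=\{h\in\R^p:\|h_{S^c}\|_1\le3\|h_S\|_1\}$.

\begin{condition}[Design]\label{c:X}
$\|x\|_\infty\le K_X$ almost surely.
\end{condition}
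\begin{condition}[Design II]\label{c:K0}
$|xh|\le K_0$ for all $h\in H$, almost surely.
\end{condition}
\begin{condition}[Scaling]\label{c:scale}
Each coordinate of $x$ has second moment $1$.
\end{condition}
\begin{condition}[Uniqueness]\label{c:unique}
The conditional median of $y$ given $(x,c)$ is unique.
\end{condition}
\begin{condition}[Errors]\label{c:err}
$\nu_0(0)=1/2$, and $\nu_0$ has a Lipschitz derivative with $\dot\nu_0(0)>0$.
\end{condition}
\begin{condition}[Censoring]\label{c:cens}
For some $C_2>0$ and all $h\in\mathcal C$, $\|f_{\beta^0+h}-f_0\|^2\ge C_2\|xh\|^2$.
\end{condition}
\begin{condition}[Compatibility]\label{c:comp}
For some $\phi_0>0$ and all $h\in\mathcal C$, $\|h_S\|_1^2\le s\|xh\|^2/\phi_0^2$.
\end{condition}

Decreasing $C_2$ preserves Condition \ref{c:cens}, so we take $C_2\le1$. Conditions \ref{c:scale} and \ref{c:unique} will not be used. The error law enters the bounds through
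\[
\kappa=\inf_{0<|u|\le K_0}\frac{\nu_0(u)-1/2}{u}.
\]
By Condition \ref{c:err} and monotonicity, this quotient extends to a positive continuous function on $[-K_0,K_0]$. Hence $\kappa>0$. Taking $u=K_0$ shows that $\kappa\le1/(2K_0)$.

\section{Results}\label{sec:results}

The following is Theorem 3.1 of \cite{MvdG}, with an explicit constant $C$.

\begin{theorem}\label{thm}
Assume Conditions \ref{c:X}--\ref{c:comp} and set $C=1/(\kappa C_2)$. Let $t\ge0$ and $\lambda\ge4\lambda(t)$, where
\[
\lambda(t)=4K_X\sqrt{\frac{2\log(2p)}n}+K_X\sqrt{\frac{8t}n}.
\]
Then, with probability at least $1-1/p$,
\[
\mathcal E(f_{\hat\beta})\le\lambda^2\,\frac{9Cs}{\phi_0^2}
\qquad\text{and}\qquad
\|\hat\beta-\beta^0\|_1\le\lambda\,\frac{6Cs}{\phi_0^2}.
\]
\end{theorem}

The choice $c\equiv0$ gives the zero-censored case, Corollary 3.2 of \cite{MvdG}.

\begin{remark}[Range of the parameters]\rm
In \cite{MvdG} the theorem is stated for $p\gg n$. The proof there takes $t=2\log p$ and absorbs an error $p^{-2}$ into the bounds, which also requires $s\ge1$. Section \ref{sec:proofs} covers this setting: it needs only $n\le p^2$ and $s\ge1$, and allows any $t\ge0$. Section \ref{sec:beyond} removes both restrictions.
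\end{remark}

\begin{remark}[The constant]\rm
For a fixed error law, $C$ depends only on $K_0$ and $C_2$. The constant of \cite{MvdG} also depends on the error law, through their $C_1$, and this cannot be avoided. To see why, let $x$ be uniform on $\{-1,1\}^p$, $c\equiv-1$, $\mathcal B=\{\pm e_1\}$ and $\varepsilon\sim N(0,\omega^2)$. The conditions hold with $K_X=\phi_0=s=1$, $K_0=2$ and $C_2=1/2$. If $C$ did not depend on $\omega$, then for some large fixed $n$ and $p$ the theorem would give $\hat\beta=\beta^0$ with probability at least $3/4$, for all $\omega$ and both values of $\beta^0$. But the total variation distance between the two laws of the data tends to zero as $\omega\to\infty$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsubsection*{Preliminary remarks and lemmas}

Put $d=c-x\beta^0$. The loss at $\beta^0+h$ equals $|(d\vee\varepsilon)-(d\vee u)|$ with $u=xh$. As a function of $u$, it is constant for $u<d$ and has slope $\sgn(u-(d\vee\varepsilon))=\sgn(u-\varepsilon)$ for $u>d$. Thus, with oriented integrals,
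\begin{equation}\label{eq:id}
g_h(z)=\int_0^{xh}\one\{u>d\}\sgn(u-\varepsilon)\,du .
\end{equation}
In particular $g_0=0$ and $|g_h(z)-g_{h'}(z)|\le|xh-xh'|$.

\begin{lemma}[Margin]\label{lem:margin}
For all $h\in H$, $Pg_h\ge\kappa\|f_{\beta^0+h}-f_0\|^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, Condition \ref{c:K0} and the definition of $\kappa$, for either sign of $xh$,
\begin{align*}
\E[g_h\mid x,c]&=\int_0^{xh}\one\{u>d\}(2\nu_0(u)-1)\,du
\ \ge\ \kappa\int_0^{xh}\one\{u>d\}\,2u\,du\\
&=\kappa\big[(d\vee xh)^2-(d\vee0)^2\big]
\ \ge\ \kappa\big[(d\vee xh)-(d\vee0)\big]^2 .
\end{align*}
The last step is an equality if $d\le0$, and follows from $d\vee xh\ge d$ if $d>0$. The final bracket is $f_{\beta^0+h}-f_0$. Take expectations.
\end{proof}

\begin{lemma}[Comparison with a linear function]\label{lem:lin}
For every bounded continuous $A:H\to\R$,
\[
\E\sup_{h\in H}\Big[A(h)+\sum_{i=1}^n\big(Pg_h-g_h(z_i)\big)\Big]
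\le\E\sup_{h\in H}\Big[A(h)+2\sum_{i=1}^n\sigma_ix_ih\Big].
\]
\end{lemma}

\begin{proof}
First let $n=1$. Split $A$ into two halves and use $\sup\E\le\E\sup$. The left side is at most
\begin{align*}
&\E\sup_h\big[\tfrac12A(h)+g_h(z)\big]+\E\sup_{h'}\big[\tfrac12A(h')-g_{h'}(z)\big]\\
&\qquad\le\E\sup_{h,h'}\big[\tfrac12A(h)+\tfrac12A(h')+|xh-xh'|\big]\\
&\qquad=\tfrac12\E\sup_h\big[A(h)+2xh\big]+\tfrac12\E\sup_{h'}\big[A(h')-2xh'\big].
\end{align*}
The equality holds because the symmetry between $h$ and $h'$ allows us to drop the absolute value. The last line is $\E\sup_h[A(h)+2\sigma xh]$.

For general $n$, replace $Pg_h-g_h(z_i)$ by $2\sigma_ix_ih$ for one $i$ at a time. At step $i$, condition on all $(z_j,\sigma_j)$ with $j\ne i$, include the other summands in $A$, and apply the case $n=1$.
\end{proof}

Let $\delta=6Cs\lambda/\phi_0^2$ be the claimed bound on the $\ell_1$-error, and define the event
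\[
\mathcal T=\Big\{(P-P_n)g_h\le\frac\lambda2\,(\|h\|_1\vee\delta)\ \text{ for all }h\in H\Big\}.
\]

\begin{lemma}\label{lem:T}
If $n\le p^2$ and $s\ge1$, then $\Prob(\mathcal T)\ge1-1/(4p)$.
\end{lemma}

\begin{proof}
Set
\[
Z=\sup_{h\in H}\Big[(P-P_n)g_h-\frac\lambda4\|h\|_1\Big],\qquad
\xi=\frac1n\sum_{i=1}^n\sigma_ix_i .
\]
Then $Z\ge0$ because $0\in H$, and $\mathcal T$ holds whenever $Z\le\lambda\delta/4$. Lemma \ref{lem:lin} with $A(h)=-n\lambda\|h\|_1/4$ gives
\[
\E Z\le\E\sup_{h\in H}\Big[2\xi h-\frac\lambda4\|h\|_1\Big].
\]
The supremum on the right is zero if $\|\xi\|_\infty\le\lambda/8$. By Condition \ref{c:K0} it never exceeds $2K_0$. Each $\xi_j$ is a mean of independent centred variables in $[-K_X,K_X]$, so Hoeffding's inequality \cite{Hoe} gives $\Prob(|\xi_j|>u)\le2\exp(-nu^2/(2K_X^2))$. Since $n\lambda^2\ge512K_X^2\log(2p)$,
\[
\E Z\le2K_0\cdot2p\exp\Big(-\frac{n\lambda^2}{128K_X^2}\Big)\le\frac{K_0}{4p^3}.
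\]
By Markov's inequality, $Z\le K_0/p^2$ with probability at least $1-1/(4p)$.

Finally, $C\ge2K_0$, and Condition \ref{c:comp} at a coordinate vector $e_j$ with $j\in S$ gives $s/\phi_0^2\ge1/K_X^2$. Hence
\[
\lambda\delta/4\ge3K_0\lambda^2/K_X^2\ge K_0/n\ge K_0/p^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The event $\mathcal T$ has probability at least $1-1/p$ by Lemma \ref{lem:T} (outside the setting of that lemma, by Lemma \ref{lem:all}). We show that both bounds hold on $\mathcal T$.

Let $h=\hat\beta-\beta^0$. Since $\hat\beta$ is a minimiser,
\[
P_ng_h\le\lambda(\|\beta^0\|_1-\|\hat\beta\|_1)\le\lambda(\|h_S\|_1-\|h_{S^c}\|_1).
\]
On $\mathcal T$ it follows that
\begin{equation}\label{eq:basic}
0\le Pg_h\le\frac\lambda2(\|h\|_1\vee\delta)+\lambda(\|h_S\|_1-\|h_{S^c}\|_1).
\end{equation}
Suppose that $\|h\|_1>\delta$. The right side is then $\frac\lambda2(3\|h_S\|_1-\|h_{S^c}\|_1)$, so $h\in\mathcal C$. Conditions \ref{c:comp} and \ref{c:cens} and Lemma \ref{lem:margin} give
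\[
\|h_S\|_1^2\le\frac{Cs}{\phi_0^2}\,Pg_h
\le\frac{Cs}{\phi_0^2}\cdot\frac{3\lambda}2\|h_S\|_1=\frac\delta4\|h_S\|_1 .
\]
Thus $\|h\|_1\le4\|h_S\|_1\le\delta$, a contradiction. So $\|h\|_1\le\delta$, and \eqref{eq:basic} yields $Pg_h\le\frac32\lambda\delta=9Cs\lambda^2/\phi_0^2$.
\end{proof}

\section{Beyond the high-dimensional setting}\label{sec:beyond}

This section is needed only if $n>p^2$ or $\beta^0=0$. It gives an independent replacement for Lemmas \ref{lem:lin} and \ref{lem:T} that is valid in every case. The point is that dividing $g_h$ by $\|h\|_1$ only moves the two kinks of the loss.

For a bounded family $f=(f_i(h))$ of vectors in $\R^n$, let $R(f)=\E_\sigma\sup_h\sum_i\sigma_if_i(h)$. Clearly $R(f\pm f')\le R(f)+R(f')$. Put $\ell=\sqrt{2\log(2p)}$. We use four textbook facts.
\begin{enumerate}
\item[(a)] If functions $G_h$ satisfy $|G_h|\le K_X$ and $G=(G_h(z_i))$, then with probability at least $1-1/p$, $\sup_h(P-P_n)G_h\le\frac2n\E R(G)+K_X\ell/\sqrt n$. This is symmetrisation with the bounded differences inequality \cite[Theorem 26.5]{SB}.
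\item[(b)] Applying a $1$-Lipschitz function to each coordinate does not increase $R$ \cite[Lemma 26.9]{SB}.
\item[(c)] $\E_\sigma\|\sum_i\sigma_ix_i\|_\infty\le K_X\ell\sqrt n$ \cite[Lemma 26.11]{SB}.
\item[(d)] The walk $W_k=\sigma_1+\dots+\sigma_k$ satisfies $\Prob(\max_{0\le k\le n}W_k>u)\le\Prob(|W_n|>u)$ for $u\ge0$, by reflection \cite[Section III.7]{Feller}. Hence $\E\max_{0\le k\le n}W_k\le\sqrt n$.
\end{enumerate}

\begin{lemma}\label{lem:all}
For all $n$, $p$ and $\beta^0$, with probability at least $1-1/p$,
\[
(P-P_n)g_h\le\frac\lambda2\|h\|_1\qquad\text{for all }h\in\R^p .
\]
\end{lemma}

\begin{proof}
We may assume $p\ge2$, so that $\ell\ge8/5$. Let $\tau$ denote truncation to $[-K_X,K_X]$. For $h\ne0$ put $r=\|h\|_1$ and
\[
G_h=g_h/r,\qquad v=xh/r,\qquad a=\tau\big((d\vee\varepsilon)/r\big),\qquad b=\tau(d/r).
\]
Then $|G_h|\le|v|\le K_X$. In \eqref{eq:id}, replace $\varepsilon$ by $d\vee\varepsilon$ and substitute $u=rw$. Truncation does not change the integrand for $|w|<K_X$, so
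\[
G_h=\int_0^v\one\{w>b\}\sgn(w-a)\,dw=|a-(b\vee v)|-|a-(b\vee0)| .
\]
Fix the sample and regard $a,b,v$ as families of vectors indexed by $h$. By (b) and the formula $b\vee v=\frac12(b+v+|b-v|)$,
\[
R(G)\le R(v)+2R(a)+2R(b).
\]
By (c), $R(v)\le K_X\ell\sqrt n$. Next,
\[
b_i=\sgn(d_i)\int_0^{K_X}\one\{|d_i|>rw\}\,dw .
\]
Absorb the fixed signs of the $d_i$ into the $\sigma_i$, and order the observations by decreasing $|d_i|$. Every sum $\sum_i\sigma_i\one\{|d_i|>rw\}$ is then one of $W_0,\dots,W_n$, so (d) gives $R(b)\le K_X\sqrt n$. The same argument applies to $a$. By (a), with probability at least $1-1/p$,
\[
\sup_{h\ne0}(P-P_n)G_h\le\frac{K_X(3\ell+8)}{\sqrt n}\le\frac{8K_X\ell}{\sqrt n}\le\frac\lambda2 .\qedhere
\]
\end{proof}

\subsection*{Conclusion}

Compared with \cite{MvdG}, the proof in Section \ref{sec:proofs} makes two savings.
\begin{itemize}
\item[-] One first-moment estimate replaces Massart's inequality, the peeling device and the preliminary bound on $\|\hat\beta-\beta^0\|_1$. The comparison it uses is proved in full.
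\item[-] The margin inequality is read off from \eqref{eq:id}. The cubic expansion of the risk and the auxiliary lemma from \cite{SBG} are not needed, and neither is the Lipschitz continuity of the error density.
\end{itemize}

\end{document}
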